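# Scoring Smoothed Quantile Fits by the Unsmoothed Loss: Sharp Bandwidth Thresholds for Sparse-group Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution smoothing with bandwidth $h$ can give a coefficient of order $h^2$ to a covariate that affects the spread of the response but not the quantile of interest. Existing selection theory therefore keeps $h$ below $n^{-1/4}$, up to logarithms. We ask whether this restriction is needed when models are fitted by the smoothed loss but compared by the unsmoothed check loss, as in the information criteria of Lv and Wang (2026). We show that this mismatch turns the smoothing bias into an additional penalty. The criteria remain consistent up to $h\approx n^{-1/6}$ for Lipschitz error densities and up to $h\approx n^{-1/8}$ for smooth ones, and both exponents are sharp. For smooth densities, any other convolution of the check loss has the same effect exactly when its kernel has less than half the second moment of the fitting kernel. None improves on the check loss. Under single-index heteroscedasticity, even a small fixed bandwidth gives consistent group selection.

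## 1 Introduction

Sparse-group selection aims to find the relevant groups of covariates and the relevant variables inside them (Yuan and Lin, 2006; Simon et al., 2013). In quantile regression (Koenker and Bassett, 1978), relevance depends on the quantile level. A covariate may change the shape of the conditional distribution while leaving its $\tau$th quantile unchanged, and a consistent selector must discard it.

Convolution smoothing makes large quantile regressions easy to compute (Fernandes et al., 2021; Tan et al., 2022; He et al., 2023). However, the smoothed loss targets a slightly different parameter, in which such covariates generally have coefficients of order $h^2$. The usual remedy is to keep this bias below the stochastic error. For fixed sparsity, this means $h\lesssim n^{-1/4}$ up to logarithms.

Information criteria for quantile regression were studied by Machado (1993), Lee et al. (2014) and, for decentralized data, Yang et al. (2026). Using different objectives for estimation and for model comparison is also an established idea (Konishi and Kitagawa, 1996; Müller and Welsh, 2005). To our knowledge, its effect on smoothing bias has not been examined.

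The closest work is Lv and Wang (2026). They select groups by a criterion called GBIC and then variables by a BIC. Both criteria evaluate the *unsmoothed* loss at a *smoothed* fit. Their Conditions (C8) and (C9) require $nh^4$ to be small relative to the penalty, yet their recommended bandwidth is of order $n^{-1/5}$ and violates this requirement. This raises a question: does it matter which loss is used to score the fit? Our answer has three parts.

- Scoring by the check loss replaces $nh^4$ by $nh^{\min(4+2\gamma,\,8)}$, where $\gamma\ge1$ is the smoothness of the error density. The signal has to dominate only the bias inside the active groups. The criterion can therefore be consistent when no penalty on model size makes the smoothed loss consistent.

- We classify the scoring losses obtained by symmetric convolution, including those with higher-order kernels, and prove matching negative results. The behavior changes when the ratio of the two kernels' second moments reaches $1/2$. At that ratio, an inactive scale variable is accepted with probability tending to $1/2$.

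- Under a nondegenerate single-index model for the heteroscedasticity, GBIC is consistent at every sufficiently small fixed bandwidth. We also give a pruning algorithm that avoids a search over all subsets.

All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Model Set-up and Notation

We observe $n$ independent copies of $(x,y)$, where $x=(1,x_1,\ldots,x_p)^\top$ and
$$y=x^\top\theta^*+\epsilon,\qquad \mathbb P(\epsilon\le0\mid x)=\tau .$$
The level $\tau\in(0,1)$ is fixed, and the law of $(x,y)$ may depend on $n$. Write $F(\cdot|x)$ and $f(\cdot|x)$ for the conditional distribution function and density of $\epsilon$. The $p$ covariates are partitioned into $J$ groups.

A *model* is a set $T\subseteq\{0,\ldots,p\}$ containing the intercept index $0$. Let $\mathbb R^T$ be the space of vectors supported on $T$. A *group model* consists of $0$ and a union of groups. Let $A$ be the smallest model, and $S$ the smallest group model, containing the support of $\theta^*$. Put $q=|S|$, and let $\bar q\ge q$ bound the size of the candidate models.

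Set subscripts denote subvectors and submatrices, and $\|\cdot\|$ is the Euclidean or operator norm. We write
$$\sigma_T=(|T|\log p/n)^{1/2}.$$

### 2.2 Information Criteria with a General Scoring Loss

Let $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$. For a symmetric signed measure $M$ of total mass one, define
$$\mathcal L_M(\theta)=\frac1n\sum_{i=1}^n\int\rho_\tau(y_i-x_i^\top\theta+hv)\,M(dv),\qquad L_M=\mathbb E\mathcal L_M .$$
The point mass $M=\delta_0$ gives the check loss, written $\mathcal L_0$. A kernel $M=K$ gives the usual smoothed loss.

Models are always fitted with $K$. Thus $\hat\theta(T)$ and $\theta(T)$ denote minimizers of $\mathcal L_K$ and $L_K$ over $\mathbb R^T$. The fits are scored with $M$:
$$\mathrm{GBIC}_M(T)=\log\mathcal L_M(\hat\theta(T))+\frac{|T|\Lambda_1}{n},\qquad
\mathrm{BIC}_M(T)=\log\mathcal L_M(\hat\theta(T))+\frac{|T|\Lambda_2}{n}.$$
Here $\Lambda_1=\log J\log\log n$. The second criterion is applied inside the selected group model $\hat S$, with $\Lambda_2=\log(|\hat S|-1)\log\log n$. In all conditions below, $\Lambda_2$ takes its value at $\hat S=S$. For $M=\delta_0$ these are, up to additive constants, the criteria of Lv and Wang (2026).

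The results depend on the ratio
$$\varrho=\frac{\int v^2M(dv)}{\kappa_2},\qquad \kappa_2=\int v^2K(v)\,dv .$$
We call $M$ a *mixture* if $M=(1-\varrho)\delta_0+\varrho K$. The check loss is the mixture with $\varrho=0$.

The following heuristic explains the role of $\varrho$. In the metric of the Hessian $H$, the bias of a correct model $T$ is approximately the projection of one fixed vector onto $\mathbb R^T$. Suppose that enlarging $T$ moves the fit by $D$. The smoothed risk then falls by about $D^\top HD/2$. The projection becomes longer, so by Pythagoras' theorem the check risk *rises* by about the same amount. A mixture changes by about $(1/2-\varrho)D^\top HD$.

### 2.3 Theoretical Results for GBIC and BIC

Fix $C_0>0$ and $\gamma\ge1$. We use the following conditions.

**(C1)** For every $u$, $\|x^\top u\|_{\psi_2}\le C_0\|u\|$ and $\mathbb E(x^\top u)^2\ge\|u\|^2/C_0$.

**(C2)** $K$ is a fixed, bounded, Lipschitz, symmetric density with a finite fourth moment. The measure $M$ is fixed and $\int(1+v^4)|M|(dv)<\infty$.

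**(C3)** $\mathbb E|\epsilon|\le C_0$ and $f(0|x)\ge1/C_0$. With $m=\lceil\gamma\rceil-1$, the function $f(\cdot|x)$ and its first $m$ derivatives are bounded by $C_0$. Its $m$th derivative is Hölder of order $\gamma-m$ with constant $C_0$.

**(C4)** $p\ge n$, $\log p=o(\Lambda_1)$, $q^3\log^5p=o(n)$ and $q^2\log^2p+\bar q\log p=o(nh)$.

**(C5)** Let $\vartheta=\min\{1,\min_{j\in A\setminus\{0\}}|\theta_j^*|\}$ and
$$B_n=\max_{U\supseteq A,\ |U|\le2\bar q}\big\|\{\theta(U)-\theta^*\}_{S\setminus\{0\}}\big\|.$$
Then $\vartheta^2\gg B_n^2+q\log p\log\log n/n$.

Condition (C1) is a sub-Gaussian design assumption. For $\gamma=1$, the smoothness in (C3) is Lipschitz continuity, which Lv and Wang assume near the origin. The first moment keeps the argument of the logarithm bounded. Condition (C4) allows the true model to grow polynomially with $n$.

In (C5) we always have $B_n=O(h^2)$. Moreover, $B_n=0$ if the covariates in the active groups are jointly independent of the error and the remaining covariates, however heteroscedastic the error is.

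Put $\bar\gamma=\min(\gamma,2)$ and
$$\nu=\begin{cases}\min(2+\gamma,\,4)&\text{if $M$ is a mixture},\\ \min(1+\gamma,\,4)&\text{otherwise}.\end{cases}$$
Unless stated otherwise, the positive constants $c$, $C$ and $h_0$ depend only on $\tau,\gamma,C_0,K$ and $M$.

**Proposition 1.** *Assume (C1)–(C4) and $h\le h_0$. With probability $1-O(1/n)$, the following holds for all models $A\subseteq T\subseteq U$ with $|U|\le2\bar q$. Writing $\hat D=\hat\theta(U)-\hat\theta(T)$ and $H=\nabla^2L_K(\theta(T))$,*
$$\mathcal L_M(\hat\theta(U))-\mathcal L_M(\hat\theta(T))=\Big(\frac12-\varrho\Big)\hat D^\top H\hat D+(a+\zeta)^\top\hat D+R. \tag{1}$$
*The vectors $a$ and $\zeta$ vanish on $T$ and do not depend on $U$. The vector $a$ is deterministic, with $\|a\|\le Ch^\nu$. The vector $\zeta$ is an average of $n$ independent centered vectors of sub-Gaussian norm at most $C$, and $\|\zeta_U\|\le C\sigma_U$. Finally,*
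$$|R|\le C(h^{\bar\gamma}+\sigma_U^{1/2})\|\hat D\|^2+C\eta_U\sigma_U\|\hat D\|,\qquad
\eta_U=h^{\min(\gamma,3/2)}+\sigma_U^{1/2}+\sigma_Uh^{-1/2}.$$

**Proposition 2.** *On the same event, for all models $T\subseteq U$ with $A\subseteq U$ and $|U|\le2\bar q$,*
$$\mathcal L_M(\hat\theta(T))-\mathcal L_M(\hat\theta(U))\ge c\min\{\|\theta^*_{U\setminus T}\|^2,1\}
-C\big[\|\{\theta(U)-\theta^*\}_{U\setminus T}\|^2+h^{2\nu}+\sigma_U^2\big].$$

**Remark 1.** Each of the two fits in (1) may have bias of order $h^2$, but the deterministic linear term has order only $h^\nu$. When $\varrho<1/2$, completing the square shows that bias can improve the score by at most $Ch^{2\nu}$.

**Theorem 1.** *Assume (C1)–(C5), $\varrho<1/2$ and $nh^{2\nu}=o(\Lambda_1)$.*

*(i) With probability tending to one, $S$ is the unique minimizer of $\mathrm{GBIC}_M$ among all group models of size at most $\bar q$.*

*(ii) If also $q\ge3$ and $nh^{2\nu}=o(\Lambda_2)$, then with probability tending to one, $A$ is the unique minimizer of $\mathrm{BIC}_M$ among all submodels of $S$.*

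**Theorem 2.** *Assume (C2) and $\varrho<1/2$, and fix $\gamma\ge1$. Let $J=p$, and suppose that (C4) holds with $q=2$ and $\bar q\ge3$. If $h\to0$ and $nh^{2\nu}/\Lambda_1\to\infty$, there are laws satisfying (C1), (C3) and (C5) for some $C_0$, and an inactive covariate $j$, such that*
$$\mathbb P\{\mathrm{GBIC}_M(S\cup\{j\})<\mathrm{GBIC}_M(S)\}\to1 .$$
*For the check loss and $\gamma\ge2$, the conditional error density can be taken infinitely differentiable and independent of $n$.*

**Remark 2.** The critical bandwidth for GBIC is thus $(\Lambda_1/n)^{1/(2\nu)}$. Theorem 1 applies to any data-dependent list of models of size at most $\bar q$ that contains the truth, such as a solution path. For polynomial $p$, it covers $h\asymp(\log p/n)^{1/5}$ for the check loss with only a Lipschitz density. This is the order that Lv and Wang recommend when their initial model has bounded size.

### 2.4 Theoretical Results under Single-index Heteroscedasticity

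The laws in Theorem 2 are tuned so that the inactive covariate has bias of order exactly $h^\nu$. When its bias has the usual order $h^2$, more can be said.

**(C6)** $\gamma>1$, and there is a linear combination $z$ of the covariates with the following properties. The law of $(x_S,z,\epsilon)$ does not depend on $n$. The density $f(\cdot|x)$ depends only on $(x_S,z)$, and $\mathbb E(x\mid x_S,z)$ is linear. Finally, $\mathbb E\{f'(0|x)\tilde z\}\ne0$, where $\tilde z$ is the residual of the population regression of $z$ on $x_S$ with weight $f(0|x)$.

The linearity requirement holds for every Gaussian design. Example 2 verifies the last requirement for a scale model.

**Theorem 3.** *Assume (C1)–(C4) and (C6).*

*(i) Let $\varrho<1/2$ and $\liminf\vartheta>0$. There is $h_1>0$, depending also on the law in (C6) and on $\liminf\vartheta$, such that the conclusion of Theorem 1(i) holds whenever $h\le h_1$. In particular, $h$ need not tend to zero.*

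*Suppose next that $z=x_j$ is an inactive covariate forming its own group. Put $\pi_n=\mathbb P\{\mathrm{GBIC}_M(S\cup\{j\})<\mathrm{GBIC}_M(S)\}$.*

*(ii) If $\varrho=1/2$, $nh^4/\Lambda_1^2\to\infty$ and $nh^{2\nu}\log p\to0$, then $\pi_n\to1/2$.*

*(iii) If $\varrho>1/2$, $h\to0$ and $nh^4/\Lambda_1\to\infty$, then $\pi_n\to1$.*

**Remark 3.** Suppose the fit is scored with the same kernel at a bandwidth $b$ proportional to $h$. Then $\varrho=b^2/h^2$, and the transition occurs at $b=h/\sqrt2$. Using one loss for both fitting and scoring falls under part (iii).

### 2.5 Check-loss Pruning

A path ordered by the smoothed loss may admit a scale variable before a weak active variable. We therefore reorder a screened model by the check loss. Ranking variables first and then comparing nested models follows Zheng and Loh (1995).

> **Algorithm 1: Check-loss pruning.**
>
> **Input:** a group model $U$ with $|U|\le\bar q$.
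>
> 1. For each group $G$ in $U$, compute $\mathcal L_0(\hat\theta(U\setminus G))$. Order the groups by decreasing value.
> 2. Among the models formed by initial segments of this order, let $\hat S$ minimize $\mathrm{GBIC}_{\delta_0}$.
> 3. Repeat both steps for the individual variables of $\hat S$, using $\mathrm{BIC}_{\delta_0}$, to obtain $\hat A$.
>
> **Output:** $\hat S$, $\hat A$ and $\hat\theta(\hat A)$.

**Theorem 4.** *Assume the conditions of Theorem 1(ii) with $M=\delta_0$, and $\vartheta^2\gg\bar q\log p/n$. If the input, which may depend on the data, satisfies $\mathbb P(U\supseteq S)\to1$, then $\mathbb P(\hat S=S,\ \hat A=A)\to1$. The algorithm uses $O(|U|)$ smoothed fits and no nonsmooth optimization.*

## 3 Worked Examples

**Example 1.** Let $p$ be polynomial in $n$. The table gives the largest bandwidth at which GBIC is consistent over the whole smoothness class, up to logarithms. The first two rows follow from Theorems 1 and 2. The last follows from Theorem 3, applied to the error law of Example 2.

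| Scoring loss | $\gamma=1$ | $\gamma=2$ | $\gamma\ge3$ |
|---|---|---|---|
| Check loss | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/8}$ |
| Same kernel with $0<b/h<1/\sqrt2$, or a fourth-order kernel | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ |
| Same kernel with $b/h\ge1/\sqrt2$ | at most $n^{-1/4}$ | at most $n^{-1/4}$ | at most $n^{-1/4}$ |

**Example 2.** Take $p=J=n$ independent standard normal covariates, $\bar q=\lfloor\sqrt n\rfloor$, $h=(\log n/n)^{1/5}$ and $\tau\ne1/2$. Let
$$y=x_1+n^{-9/20}x_2+s(x_3)(W-w_\tau).$$
Here $W$ is an independent standard normal variable with $\tau$th quantile $w_\tau$, and $s$ is strictly increasing with values in $[1,2]$.

The second coefficient is $o(h^2)$. Nevertheless $B_n=0$, so by Theorem 1 the check-loss GBIC selects $S=\{0,1,2\}$ with probability tending to one.

Now score with the smoothed loss. We have $f(0|x)\propto1/s(x_3)$ and $f'(0|x)\propto1/s(x_3)^2$, with nonzero constants. Hence, for $z=x_3$, $\mathbb E\{f'(0|x)\tilde z\}$ is a nonzero multiple of the covariance of $z$ and $1/s(z)$ under the law weighted by $1/s(z)$. This covariance is negative, so (C6) holds.

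By the proof of Theorem 3(iii), adding $x_3$ lowers the minimized smoothed loss by at least $ch^4$. By Lemmas 1 and 2 below, setting the coefficient of $x_2$ to zero then raises it by at most $C(n^{-9/10}+\log n/n)=o(h^4)$. Thus $\{0,1,3\}$ fits better than $S$ with probability tending to one.

These two models have the same size. No penalty on size can therefore make the smoothed loss select $S$. In particular, the global minimizer of the $\ell_{2,0}$-regularized smoothed loss has the wrong support for every value of its tuning parameter.

## 4 Concluding Remarks

Scoring a smoothed quantile fit by the check loss reverses the sign of the leading bias effect. This enlarges the admissible bandwidth from $n^{-1/4}$ to as much as $n^{-1/8}$, and no symmetric convolution score does better.

Several limitations remain. The results are asymptotic, and we have not studied finite samples numerically. Sharpness refers to the bandwidth; we do not claim that the restrictions on $q$ and on the signal are optimal. Theorem 3(i) covers only the group stage and a single index. It would also be useful to know whether cross-validation with the check loss shows the same cancellation.

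## Supplementary Material

### S1. Preliminary lemmas

For a function $\varphi$ and a measure $N$, write $\varphi_N(t)=\int\varphi(t+hv)N(dv)$. We suppress the conditioning on $x$ in $F$ and $f$. Below, $N$ is any of $\delta_0$, $K$ and $M$. With $t=x^\top(\theta-\theta^*)$,
$$\nabla L_N(\theta)=\mathbb E[x\{F_N(t)-\tau\}],\qquad\nabla^2L_N(\theta)=\mathbb E\{f_N(t)xx^\top\}.$$
Let $e_j$ denote the coordinate vectors, and define
$$\nabla\mathcal L_0(\theta)=\frac1n\sum_ix_i\{\mathbb I(y_i\le x_i^\top\theta)-\tau\},\qquad
\nabla\mathcal L_N(\theta)=\int\nabla\mathcal L_0(\theta+hve_0)N(dv).$$
Increments of $\mathcal L_N$ are line integrals of $\nabla\mathcal L_N$. Put $\mathbb G_N=\nabla\mathcal L_N-\nabla L_N$. By (C1), $\|\mathbb E(xw)\|\le C\|w\|_{L^2}$ for every square-integrable $w$.

**Lemma 1.** *There is a ball $\mathbb B=\{\|\theta-\theta^*\|\le r_0\}$, with $r_0\in(0,1]$ constant, such that the following hold for $h\le h_0$.*

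*(a) $\nabla^2L_N$ is bounded and Lipschitz, $\|\nabla^2L_N-\nabla^2L_K\|\le Ch^{\bar\gamma}$, and $\nabla^2L_N\succeq cI$ on $\mathbb B$.*

*(b) For every $T\supseteq A$, $\|\theta(T)-\theta^*\|\le Ch^2$. With $H=\nabla^2L_K(\theta(T))$, the vector*
$$r=\nabla L_M(\theta(T))-\varrho\nabla L_K(\theta(T))-(1-\varrho)H\{\theta(T)-\theta^*\} \tag{S1}$$
*equals $\mathbb E(xw)$ for a function $w$ with $\|w\|_{L^2}\le Ch^\nu$.*

*Proof.* The function $f_N$ is bounded and Lipschitz. Symmetry of $N$ gives $|f_N-f|\le Ch^{\bar\gamma}$. Also $\nabla^2L_0(\theta^*)\succeq C_0^{-2}I$. These facts and the third-moment bound implied by (C1) prove (a).

Next, $|F_K(0)-\tau|\le Ch^2$, so $\|\nabla L_K(\theta^*)\|\le Ch^2$. Since $\theta^*\in\mathbb R^T$, convexity and (a) give the first claim in (b).

Let $N_0=M-\varrho K-(1-\varrho)\delta_0$ and $t=x^\top\{\theta(T)-\theta^*\}$. Then $r=\mathbb E(xw)$ with
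$$w=F_{N_0}(t)+(1-\varrho)\{F(t)-\tau-tf(t)\}+(1-\varrho)\,t\{f(t)-f_K(t)\}. \tag{S2}$$
The measure $N_0$ is zero for a mixture. In general it annihilates polynomials of degree at most three, so Taylor's formula gives $|F_{N_0}|\le Ch^{\min(1+\gamma,4)}$. The other two terms are bounded by $Ct^2$ and $C|t|h^{\bar\gamma}$. Since $\|t\|_{L^4}\le Ch^2$, the claim follows. ∎

**Lemma 2.** *With probability $1-O(1/n)$, for all $U\supseteq A$ with $|U|\le2\bar q$ and all $\theta,\theta'\in\mathbb B\cap\mathbb R^U$:*

*(a) $\|\mathbb G_N(\theta)_U\|\le C\sigma_U$;*

*(b) $\|\{\mathbb G_N(\theta)-\mathbb G_N(\theta')\}_U\|\le C(\sigma_U\|\theta-\theta'\|^{1/2}+\sigma_U^2)$;*

*(c) $\|\{\nabla^2\mathcal L_K(\theta)-\nabla^2L_K(\theta)\}_{UU}\|\le C\sigma_Uh^{-1/2}$;*

*(d) $\|\hat\theta(U)-\theta(U)\|\le C\sigma_U$.*

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|Z|^m\le m!\,Vb^{m-2}/2$ for all $m\ge2$, then the mean of $n$ independent copies of $Z$ is within $\sqrt{2Vs/n}+bs/n$ of $\mathbb EZ$ with probability at least $1-2e^{-s}$.

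With probability $1-O(1/n)$, $\max_{i,j}|x_{ij}|\le C\sqrt{\log p}$. By (C4), this gives $\|x_{iU}\|^2\le n$ for all $i$ and $U$.

Fix $U$. Take an $n^{-6}$-net of $\{\theta\in\mathbb R^U:\|\theta-\theta^*\|\le n\}$ and a $1/4$-net of the unit sphere of $\mathbb R^U$. Both have at most $e^{C|U|\log n}$ points. For net points $\theta,\theta'$ and $u$, conditioning on $x$ and using (C1)–(C3) gives these parameters:

| $Z$ | $(V,b)$ |
|---|---|
| $(x^\top u)\{\mathbb I(y\le x^\top\theta)-\tau\}$ | $(C,\ C)$ |
| $(x^\top u)\{\mathbb I(y\le x^\top\theta)-\mathbb I(y\le x^\top\theta')\}$ | $(C\lVert\theta-\theta'\rVert,\ C)$ |
| $(x^\top u)^2h^{-1}K\{(y-x^\top\theta)/h\}$ | $(C/h,\ C/h)$ |
| $\lvert x^\top u\rvert\,\mathbb I(\lvert y-x^\top\theta\rvert\le n^{-5})$ | $(Cn^{-5},\ C)$ |

Take $s=C'|U|\log p$ with $C'$ large, and apply a union bound over all nets and models. Since $\sigma_U^2\le h$, this proves (c), and (a) and (b) for $N=\delta_0$, at the net points.

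Moving to the nearest net point changes each fitted value by at most $n^{-5}$. The last row of the table bounds the effect on the gradient by $C\sigma_U^2$. The effect on the Hessian is at most $Ch^{-2}n^{-4}\le Cn^{-2}$. The population terms are Lipschitz, so the bounds hold on the whole ball of radius $n$.

For general $N$, integrate over the intercept shifts $hv$. The range $|v|>n/2$ has $|N|$-mass $O(n^{-4})$. Its contribution is negligible because $\|\mathbb G_0(\theta)_U\|\le C\sqrt n$ everywhere.

Finally, let $d\in\mathbb R^U$ have norm $C''\sigma_U$, with $C''$ large. By (a) and Lemma 1,
$$d^\top\nabla\mathcal L_K(\theta(U)+d)\ge c\|d\|^2-C\sigma_U\|d\|>0.$$
Convexity gives (d). ∎

From now on we work on this event and take $n$ large.

### S2. Proof of Proposition 1

Write $\sigma=\sigma_U$, $\Delta=\|\hat D\|$ and $\theta_s=\hat\theta(T)+s\hat D$ for $0\le s\le1$. The lemmas give $\Delta\le C(h^2+\sigma)$ and $\|\theta_s-\theta(T)\|\le C\sigma+\Delta$. By Lemmas 1(a) and 2(b), on the coordinates $U$,
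$$\nabla\mathcal L_N(\theta_s)=\nabla L_N(\theta(T))+\mathbb G_N(\theta(T))+H\{\theta_s-\theta(T)\}+E_N(s),$$
where
$$\|E_N(s)\|\le C\{(h^{\bar\gamma}+\sigma)(\sigma+\Delta)+\sigma(\sigma+\Delta)^{1/2}\}\le C(h^{\bar\gamma}+\sigma^{1/2})(\sigma+\Delta). \tag{S3}$$

Since $\hat D^\top\nabla\mathcal L_K(\theta_1)=0$, the left side of (1) equals
$$\int_0^1\hat D^\top\{\nabla\mathcal L_M(\theta_s)-\varrho\nabla\mathcal L_K(\theta_1)\}\,ds .$$
Put $\xi=(\mathbb G_M-\varrho\mathbb G_K)(\theta(T))$ and use (S1). Up to an error of at most $C\Delta$ times the bound (S3), the integral is
$$\Big(\frac12-\varrho\Big)\hat D^\top H\hat D+(r+\xi)^\top\hat D+(1-\varrho)\{\hat\theta(T)-\theta^*\}^\top H\hat D .$$

Define the bounded linear map $\Pi v=v-H_{\cdot T}H_{TT}^{-1}v_T$, and set $a=\Pi r$ and $\zeta=\Pi\xi$. Both vanish on $T$. The vector $\xi$ is the centered sample mean of $x$ times a bounded variable, and $\zeta_U$ depends only on $\xi_U$. Together with Lemmas 1(b) and 2(a), this gives all the stated properties of $a$ and $\zeta$.

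Because $A\subseteq T$, the vector $\hat\theta(T)-\theta^*$ is supported on $T$. The terms not yet accounted for therefore equal $d^\top(H\hat D)_T$, where
$$d=(1-\varrho)\{\hat\theta(T)-\theta^*\}_T+H_{TT}^{-1}(r+\xi)_T,\qquad\|d\|\le C(h^2+\sigma).$$
Both fits have zero smoothed gradient on $T$. Hence $(\bar H\hat D)_T=0$ for $\bar H=\int_0^1\nabla^2\mathcal L_K(\theta_s)ds$. Lemmas 1(a) and 2(c) now give
$$\|(H\hat D)_T\|=\|\{(H-\bar H)\hat D\}_T\|\le C(\sigma h^{-1/2}+\Delta)\Delta. \tag{S4}$$
Consequently,
$$|d^\top(H\hat D)_T|\le C(h^{3/2}+\sigma h^{-1/2})\sigma\Delta+C(h^2+\sigma)\Delta^2 .$$
Together with (S3), this is the stated bound on $R$. ∎

### S3. Proof of Proposition 2

Here write $\hat D=\hat\theta(T)-\hat\theta(U)$, $\Delta=\|\hat D\|$, $\sigma=\sigma_U$, $b=\theta(U)-\theta^*$ and $H=\nabla^2L_K(\theta(U))$. Let $r_1\le r_0/2$ be a small constant.

Suppose first that $\Delta\le r_1$. The gradient $\nabla L_K(\theta(U))$ vanishes on $U$. Applying Lemma 1 to the model $U$, and then Lemma 2(a) and (d), gives on the coordinates $U$
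$$\nabla\mathcal L_M(\hat\theta(U)+s\hat D)=(1-\varrho)Hb+sH\hat D+O\{h^\nu+\sigma+(h+\Delta)\Delta\}.$$
The argument for (S4) applies again. Splitting $b$ over $T$ and $U\setminus T$, and using $\|b\|\le Ch^2$, gives
$$|b^\top H\hat D|\le C\Delta(\sigma+h^2\Delta+\|b_{U\setminus T}\|).$$
Integrate over $s$. For small $r_1$ and $h_0$, the loss difference is at least
$$c\Delta^2-C\Delta(h^\nu+\sigma+\|b_{U\setminus T}\|).$$
Moreover,
$$\Delta\ge\|\hat\theta(U)_{U\setminus T}\|\ge\|\theta^*_{U\setminus T}\|-\|b_{U\setminus T}\|-C\sigma.$$
Young's inequality gives the claim.

Suppose next that $\Delta>r_1$, so that $\|\hat\theta(T)-\theta^*\|\ge r_1/2$. By Lemmas 1(a) and 2(a), $\mathcal L_0-\mathcal L_0(\theta^*)\ge cr_1^2$ on the sphere of radius $r_1/2$ about $\theta^*$ in $\mathbb R^U$. Convexity extends this bound outside the sphere. Also,
$$|\mathcal L_0(\hat\theta(U))-\mathcal L_0(\theta^*)|\le C(h^2+\sigma)^2,\qquad\sup_\theta|\mathcal L_M(\theta)-\mathcal L_0(\theta)|\le Ch. \tag{S5}$$
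After decreasing $h_0$, the loss difference is at least a positive constant. ∎

### S4. Proof of Theorem 1

The assumptions imply $h\to0$. Let $T_0=S$ in part (i) and $T_0=A$ in part (ii), and put $\bar L=\mathcal L_M(\hat\theta(T_0))$. The bounded density gives $\mathcal L_0(\theta^*)\ge c$ with probability tending to one. The moment bound gives $\mathcal L_0(\theta^*)=O_P(1)$. By (S5), $\bar L$ has both properties.

Completing the square in (1), for $A\subseteq T\subseteq U$,
$$\mathcal L_M(\hat\theta(U))-\mathcal L_M(\hat\theta(T))\ge-C\big(h^{2\nu}+\|\zeta_{U\setminus T}\|^2+\eta_U^2\sigma_U^2\big)\ge-C'(h^{2\nu}+\sigma_U^2). \tag{S6}$$

We first bound the term $\eta_U^2\sigma_U^2$. We have $2\nu\le4+2\bar\gamma\le3\min(2\gamma,3)$ and $\Lambda_1\le\log^2p$. Therefore $h^{\min(2\gamma,3)}\le(\log^2p/n)^{1/3}$. For $|U|\le2q$, Condition (C4) then gives
$$n\eta_U^2\sigma_U^2\le Cq\log p\left\{\Big(\frac{\log^2p}{n}\Big)^{1/3}+\Big(\frac{q\log p}{n}\Big)^{1/2}+\frac{q\log p}{nh}\right\}\to0. \tag{S7}$$

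*Overfitted models.* Let $U\supsetneq T_0$ and $k=|U\setminus T_0|$, and use (S6) with $T=T_0$. The vector $\zeta$ is the same for all such $U$.

In part (i), $\max_j\zeta_j^2=O_P(\log p/n)$. If $|U|\le2q$, apply (S7). Otherwise $|U|\le2k$, so $\eta_U^2\sigma_U^2\le Ck\log p/n$. The score therefore falls by at most $k\,o_P(\Lambda_1/n)$, uniformly in $U$.

In part (ii), $\max_{j\in S}\zeta_j^2=O_P(\log q/n)$ and (S7) always applies. The score falls by at most $k\,o_P(\Lambda_2/n)$.

In both parts the fall is also $o(1)$, by the last bound in (S6). Taking logarithms thus costs only a constant factor, and the penalty excludes every overfitted model.

*Underfitted models.* Let $T\not\supseteq T_0$ be a candidate, and put $U=T\cup T_0$. Then $U\setminus T\subseteq S\setminus\{0\}$ and $\|\theta^*_{U\setminus T}\|\ge\vartheta$. Proposition 2, (S6) and (C5) give
$$\mathcal L_M(\hat\theta(T))-\bar L\ge c\vartheta^2-C(B_n^2+h^{2\nu}+\sigma_U^2)\ge\tfrac c2\vartheta^2-C\sigma_U^2. \tag{S8}$$
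In particular, every candidate has a positive score. On the event $\bar L\le B$, the difference of logarithms is at least $c_B\vartheta^2-C(|T|+q)\log p/n$.

In part (i), add $(|T|-q)\Lambda_1/n$ and use $\log p=o(\Lambda_1)$. The difference of criteria is at least $c_B\vartheta^2-Cq\Lambda_1/n$. In part (ii), $|T|\le q$, and the difference is at least $c_B\vartheta^2-Cq(\log p+\Lambda_2)/n$. Both bounds are eventually positive by (C5). Letting $B\to\infty$ completes the proof. ∎

### S5. Proof of Theorem 2

Let the covariates be independent symmetric signs, and let $\theta^*=e_1$, so that $S=\{0,1\}$. Give $\epsilon$ the conditional distribution function
$$Q(t)+x_2\Phi(t).$$
Here $Q$ is a shifted normal distribution function if $\tau\ne1/2$ and a shifted Gumbel one if $\tau=1/2$, with $Q(0)=\tau$. In either case $Q''(0)\ne0$. Put $f_0=Q'(0)$.

The function $\Phi$ will be supported in $[-1,1]$, with $\Phi(0)=0$. Its derivative will be small and will satisfy the Hölder bounds of (C3) uniformly in $n$. Conditions (C1), (C3) and (C5) then hold.

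We have $\theta(S)=\theta^*+\alpha e_0$, where $Q_K(\alpha)=\tau$. Hence
$$\alpha\sim-\frac{\kappa_2Q''(0)}{2f_0}h^2 .$$
Define two linear functionals of $\Phi$:
$$u(\Phi)=\Phi_K(\alpha),\qquad v(\Phi)=\Phi_M(\alpha)-\varrho\Phi_K(\alpha)-(1-\varrho)\alpha\Phi'_K(\alpha).$$
Our choice will satisfy $\Phi_K'(\alpha)\to0$ and $u=O(h^\nu)$.

Take $T=S$ and $U=\{0,1,2\}$ in Proposition 1. Then $H_{UU}\to f_0I$ and $\nabla L_K(\theta(S))=ue_2$. By (S1), $r_2=v$, so $a_2=v+o(h^\nu)$. The first-order condition for $\theta(U)$ gives
$$\theta(U)-\theta(S)=-(u/f_0)e_2+o(h^\nu).$$
Since $\log p\ll\Lambda_1\ll nh^{2\nu}$, we have $\sigma_U=o(h^\nu)$. Thus $\hat D$ has the same expansion, and (1) becomes
$$\mathcal L_M(\hat\theta(U))-\mathcal L_M(\hat\theta(S))=\frac{(1/2-\varrho)u^2-uv}{f_0}+o(h^{2\nu}). \tag{S9}$$

We next find $\Phi_1$ with $|v(\Phi_1)|\asymp h^\nu$ and $u(\Phi_1)=O(h^\nu)$. Below, $\chi$ is smooth and compactly supported, and vanishes near zero.

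*Case 1: $\nu=4$.* Let $\Phi_1$ be fixed, smooth and equal to $t^3$ near zero. The finite fourth moments give
$$\Phi_{1,K}(\alpha)=3\kappa_2\alpha h^2+o(h^4),\quad\Phi_{1,M}(\alpha)=3\varrho\kappa_2\alpha h^2+o(h^4),\quad\Phi'_{1,K}(\alpha)\sim3\kappa_2h^2.$$
Hence $v(\Phi_1)\sim-3(1-\varrho)\kappa_2\alpha h^2$.

*Case 2: $M$ is a mixture and $\gamma<2$.* Let $\Phi_1(t)=h^{1+\gamma}\chi(t/h)$, with $\chi$ odd and $\int\chi'K\ne0$. Such a $\chi$ exists because $K$ is not constant on $(0,\infty)$. Oddness gives $u(\Phi_1)=O(h^{2+\gamma})$. Since $\Phi_1(\alpha)=0$ eventually,
$$v(\Phi_1)\sim-(1-\varrho)\alpha h^\gamma\int\chi'K .$$

*Case 3: $M$ is not a mixture and $\gamma<3$.* Use the same form with $\chi$ even and $\int\chi\,d(M-\varrho K)\ne0$. Such a $\chi$ exists because the symmetric measure $M-\varrho K$ is not concentrated at zero. Then $u(\Phi_1)=O(h^{1+\gamma})$ and
$$v(\Phi_1)\sim h^{1+\gamma}\int\chi\,d(M-\varrho K).$$

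Now let $\Phi_2$ be fixed, smooth and equal to $t^2$ near zero. Then $u(\Phi_2)\sim\kappa_2h^2$, and the decomposition used in (S2) gives $v(\Phi_2)=O(h^4)$. Set $\Phi=c_1(\Phi_1+\omega\Phi_2)$, choosing $\omega=O(h^{\nu-2})$ so that
$$u(\Phi)=\frac{c_1v(\Phi_1)}{1-2\varrho}.$$
A small fixed $c_1>0$ makes $\Phi$ admissible, and $v(\Phi)\sim c_1v(\Phi_1)$. The right side of (S9) is therefore asymptotic to
$$-\frac{c_1^2v(\Phi_1)^2}{2(1-2\varrho)f_0}\le-ch^{2\nu}.$$
The score of $S$ is bounded away from zero and is $O_P(1)$. Since $h^{2\nu}\gg\Lambda_1/n$, GBIC prefers $U$ with probability tending to one.

For the last assertion, let $M=\delta_0$ and take $\Phi=c_1(t^3+\omega t^4)$ near zero. With $\kappa_4=\int t^4K(t)dt$,
$$u=c_1(3\kappa_2\alpha h^2+\omega\kappa_4h^4)+o(h^4),\qquad v=-3c_1\kappa_2\alpha h^2+o(h^4).$$
The constant $\omega=-6(\kappa_2/\kappa_4)\lim(\alpha/h^2)$ gives $u\sim v$, and (S9) applies as before. ∎

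### S6. Proof of Theorem 3

Constants may now depend on the law in (C6). Let $g=\nabla L_K(\theta(S))$ and $t=x^\top\{\theta(S)-\theta^*\}$. Since $\gamma>1$, we have $\nu>2$ and, in $L^2$ as $h\to0$,
$$F_K(t)-\tau=f(0)t+\tfrac12\kappa_2h^2f'(0)+o(h^2).$$
Use $g_S=0$ and $\mathbb E\{f(0)\tilde zx_S\}=0$ to obtain
$$g_z:=\mathbb E[z\{F_K(t)-\tau\}]=\tfrac12\kappa_2h^2\,\mathbb E\{f'(0)\tilde z\}+o(h^2). \tag{S10}$$
Thus $|g_z|\asymp h^2$ for small $h$.

*(i)* Write $\mathbb E(x\mid x_S,z)=Px_S+\omega z$, where $P$ is a matrix and $\omega$ is a vector. If $\varphi$ is a function of $(x_S,z)$ with $\mathbb E(x_S\varphi)=0$, then $\mathbb E(x\varphi)=\omega\,\mathbb E(z\varphi)$. In particular, $g=\omega g_z$.

For $T=S$, the vector $a=\Pi r$ equals $\mathbb E(x\varphi)$ with
$$\varphi=w-f_K(t)\,x_S^\top H_{SS}^{-1}r_S .$$
This function has the properties just stated, and $\|\varphi\|_{L^2}\le Ch^\nu$. Hence $a=\delta g$ for a scalar $\delta$ with $|\delta|\le Ch^{\nu-2}$.

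For $U\supseteq S$,
$$\|g_U\|\le C\|\theta(U)-\theta(S)\|\le C(\|\hat D\|+\sigma_U).$$
It follows that $|a^\top\hat D|\le Ch^{\nu-2}(\|\hat D\|+\sigma_U)\|\hat D\|$. For small $h_1$, completing the square in (1) shows that the score falls by at most $C\sigma_U^2$. Since $q$ is fixed, this is at most $C|U\setminus S|\log p/n$. The penalty therefore excludes all overfitted models.

Decrease $h_1$ so that the terms $B_n^2+h^{2\nu}=O(h_1^4)$ are absorbed in (S8). Underfitted models are then excluded as in Section S4.

*(ii)* Let $U=S\cup\{j\}$ and $D=\theta(U)-\theta(S)$. Lemma 1(a) and (S10) give $\|D\|\asymp h^2$ and $-g_zD_j\asymp\|D\|^2$. Hence $|D_j|\asymp h^2$. Also $\hat D-D=O(\sigma_U)=o(h^2)$.

The bandwidth assumptions imply (S7), as well as
$$h^{2+\bar\gamma}\le h^\nu=o(n^{-1/2}),\qquad\sqrt n\,\sigma_U^{1/2}h^2\le C(nh^8\log p)^{1/4}\to0 .$$
The quadratic term in (1) vanishes, so the score difference is
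$$D_j\{\zeta_j+o_P(n^{-1/2})\}.$$
The summands of $\zeta_j$ converge in $L^2$ to $\tilde z\{\mathbb I(\epsilon\le0)-\tau\}/2$, which has positive variance. Thus $\sqrt n\,\zeta_j$ has a nondegenerate centered normal limit.

GBIC prefers $U$ exactly when the score difference is below $-\mathcal L_M(\hat\theta(S))(1-e^{-\Lambda_1/n})$. This threshold is $o_P(h^2n^{-1/2})$, so $\pi_n\to1/2$.

*(iii)* As in (ii), $\|\hat D\|\asymp h^2$ and $\sigma_U=o(h^2)$. The quadratic term in (1) is at most $-ch^4$, and the other terms are $o(h^4)$. Since $h^4\gg\Lambda_1/n$, we get $\pi_n\to1$. ∎

### S7. Proof of Theorem 4

Suppose $U\supseteq S$. By (S6), deleting an inactive group raises the check loss by at most $C(h^{2\nu}+\sigma_U^2)=o(\vartheta^2)$. By Proposition 2, deleting an active group raises it by at least $c\vartheta^2$. Both bounds hold for all $U$ simultaneously, so they apply to a data-dependent input.

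The active groups therefore come first in the order. Hence $S$ is one of the nested models, and Theorem 1(i) gives $\hat S=S$. The same argument inside $S$, with Theorem 1(ii), gives $\hat A=A$. Each stage uses one deletion fit and one nested fit per group or variable. ∎
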